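# Sharp Decoupling Thresholds for Convex Relaxations of the Affine Subspace Clustering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetry-free relaxations of affine subspace clustering couple the data through a single domination constraint. Silvestri, Reinelt and Schnörr gave a sufficient condition on the number $k$ of clusters under which this constraint becomes void in their semidefinite program. Later they extended the program to a hierarchy of moment relaxations. We determine the threshold for this hierarchy. If the parameter region is covered by $q$ cells of dimension $d$, then level $t$ decouples at $k=(1+o(1))\,q\binom{t+d}{d}$ as $t\to\infty$, whatever the shapes of the cells and the number of inequalities describing them. For non-overlapping cells, the same asymptotic value separates the range where the relaxation is useless on all data from the range where it gives a nontrivial bound on some data. For the original program we obtain a necessary and sufficient condition for every disjunctive structure. We also show that in dimensions two and three it fails on all data once $k$ is linear, rather than quadratic, in the number of vertices.

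## 1 Introduction

Given data $(A_i,b_i)\in\mathbb R^{l\times d}\times\mathbb R^l$, $i\in[n]$, and a compact region $\mathcal P\subseteq\mathbb R^d$, affine subspace clustering asks for $k$ parameter vectors that solve

$$\min_{x_1,\dots,x_k\in\mathcal P}\ \sum_{i\in[n]}\min_{j\in[k]}\|A_ix_j-b_i\|^2. \tag{1}$$

The case $A_i=I$ is the $k$-means problem, whose semidefinite relaxation [12] depends on a closed formula for the centroids. Sparse methods [4] handle subspaces under assumptions on their dimensions and relative position.

Silvestri, Reinelt and Schnörr [16] proposed a relaxation that needs neither. It has one matrix variable per datum, and all of these must be dominated by a common matrix of total mass $k$. If one matrix dominates *all* admissible variables, the relaxation *decouples*. Its value is then at most the trivial bound

$$\sum_{i\in[n]}\min_{x\in\mathcal P}\|A_ix-b_i\|^2. \tag{2}$$

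The main result of [16], Theorem 2 there, concerns a polytope with $m$ vertices and no disjunctive constraints. With its parameters optimized, it states that decoupling occurs if

$$k\ge\max\Big\{\frac{m^2}{4}+m,\ 1+\frac{d+1}{4d}\,m(m-1)\Big\}. \tag{3}$$

In [17] (see also [15]), the relaxation became the first level of a hierarchy (R3)[$t$], built from a cover of $\mathcal P$ by simplices and the method of moments [9]. We are not aware of a decoupling condition for covers or for higher levels, nor of a converse to (3).

The question also belongs to *convex geometry*. The decoupling threshold is one plus the Minkowski asymmetry [3] of the set of admissible variables, a quantity known as information storability in [11]. The asymmetry is at most the dimension, which gives the bound $q\binom{2t+d}{d}$ for $q$ cells at level $t$. For nonnegative forms and sums of powers of linear forms, Blekherman [1] computed the asymmetry using orthogonal invariance. Our cells have no such invariance, and the variables need not be moments of measures.

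A second related subject is *optimal design*. The Kiefer–Wolfowitz theorem [8] provides a measure of mass $\binom{t+d}{d}$ that dominates all point evaluations on squares of polynomials of degree at most $t$. Log-determinant criteria that include localizing matrices are studied in [6, 10]. Applied to our question, they lose a factor asymptotically equal to the number of inequalities describing a cell.

**Contribution, Organization.** Section 2 replaces (3) by an exact condition for every disjunctive structure, and shows that failure on all data can occur much earlier. Section 3 describes the hierarchy. In Section 4 we prove our main result: its threshold is $(1+o(1))\,q\binom{t+d}{d}$, both for decoupling and for failure on all data. This is asymptotically a factor $2^d$ below the dimension bound. Section 5 gives examples. The second hierarchy (R2)[$t$] of [17], which assumes at most one centroid per cell, is not treated.

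## 2 The Semidefinite Relaxation

### 2.1 Problem, Convex Relaxation

We recall the construction of [16]. Let $e$ be the all-ones vector, $J=ee^\top$, and $\mathcal K$ the cone of positive semidefinite $m\times m$ matrices with nonnegative entries. Parameters are written as convex combinations $x=V\lambda$ of the columns of $V\in\mathbb R^{d\times m}$. Then $\|A_ix-b_i\|^2=\langle\lambda\lambda^\top,W_i\rangle$ with

$$W_i=(A_iV-b_ie^\top)^\top(A_iV-b_ie^\top).$$

A symmetric matrix $\Omega\in\{0,1\}^{m\times m}$ with zero diagonal marks the pairs of columns that must not be used together. The remaining pairs form a graph $\Gamma=([m],E)$ with adjacency matrix $A_\Gamma$. Put

$$\mathcal M_\nu=\Big\{\Lambda\in\mathcal K:\ \langle\Lambda,J\rangle=\nu,\ \operatorname{tr}\Lambda\ge\frac{\nu}{d+1},\ \langle\Lambda,\Omega\rangle=0\Big\}.$$

The relaxation is

$$\min\sum_{i\in[n]}\langle\Lambda_i,W_i\rangle\quad\text{s.t.}\quad\Lambda^*\in\mathcal M_k,\quad\Lambda_i\in\mathcal M_1,\quad\Lambda^*-\Lambda_i\in\mathcal M_{k-1}. \tag{4}$$

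We allow real $k\ge1$. Problem (4) *decouples* if some $\Lambda^*\in\mathcal M_k$ satisfies $\Lambda^*-\Lambda\in\mathcal M_{k-1}$ for all $\Lambda\in\mathcal M_1$. A relaxation *collapses* if its value is at most (2) for every finite data set.

### 2.2 When the Relaxation Decouples

Define

$$\tau(\Gamma)=\min\big\{\langle X,J\rangle:\ X-\tfrac14A_\Gamma\text{ diagonal},\ X\succeq e_re_r^\top\ \text{for all } r\in[m]\big\}. \tag{5}$$

Let $\operatorname{sdp}(\Gamma)=\max\{\sum_{rs\in E}(1-Y_{rs})/2: Y\succeq0,\ Y_{rr}=1\}\le|E|$ be the semidefinite bound for the maximum cut [5].

**Theorem 1 (Exact Decoupling Condition).** *Problem (4) decouples if and only if*

$$k\ge\max\Big\{\tau(\Gamma),\ 1+\frac{d+1}{2d}|E|\Big\}. \tag{6}$$

*We have $\operatorname{sdp}(\Gamma)\le\tau(\Gamma)\le\operatorname{sdp}(\Gamma)+m$. If $\Gamma$ is a disjoint union of cliques of sizes $m_1,\dots,m_q$, then*

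$$\tau(\Gamma)=\sum_{s\in[q]}\varphi(m_s),\qquad\varphi(m)=\frac m8\Big(m+4+\sqrt{m^2+8m}\Big).$$

*Proof.* Suppose $\Lambda^*$ decouples (4). The set $\mathcal M_1$ contains every $e_re_r^\top$, and it contains $\frac14(e_r+e_s)(e_r+e_s)^\top$ for $rs\in E$. So $\Lambda^*\succeq e_re_r^\top$, and $\Lambda^*_{rs}\ge\frac14$ on $E$. Adding $\sum_{rs\in E}(\Lambda^*_{rs}-\frac14)(e_r-e_s)(e_r-e_s)^\top$ preserves $\langle\Lambda^*,J\rangle$ and gives a feasible matrix for (5). Hence $k\ge\tau(\Gamma)$. The second bound follows from

$$k-\frac{|E|}2-1\ \ge\ \operatorname{tr}\Lambda^*-1\ \ge\ \frac{k-1}{d+1}.$$

Conversely, assume (6). Let $X$ solve (5) and put $\Lambda^*=X+\frac{k-\tau(\Gamma)}mI$. For $\Lambda\in\mathcal M_1$, the matrix $\operatorname{Diag}(\Lambda e)-\Lambda$ is a graph Laplacian, and $\operatorname{Diag}(\Lambda e)$ is a convex combination of the $e_re_r^\top$. Thus $\Lambda\preceq\operatorname{Diag}(\Lambda e)\preceq\Lambda^*$. For $r\ne s$ we have $4\Lambda_{rs}\le\Lambda_{rr}+\Lambda_{ss}+2\Lambda_{rs}\le1$, so $\Lambda^*-\Lambda\in\mathcal K$. Its trace is at least $k-|E|/2-1\ge(k-1)/(d+1)$. Therefore $\Lambda^*-\Lambda\in\mathcal M_{k-1}$, and consequently $\Lambda^*\in\mathcal M_k$.

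By semidefinite duality, $\operatorname{sdp}(\Gamma)$ is the value of (5) with the constraints $X\succeq e_re_r^\top$ replaced by $X\succeq0$. Adding $I$ restores these constraints, which gives both estimates for $\tau(\Gamma)$.

Finally, (5) is additive over connected components, and an isolated vertex contributes $1=\varphi(1)$. For a clique of size $m\ge2$, averaging over permutations lets us take $X=\alpha I+\frac14J$. Feasibility means $X\succ0$ and $(X^{-1})_{rr}\le1$, that is, $\alpha>0$ and $4\alpha^2+(m-4)\alpha\ge m-1$. The least such $\alpha$ is $(4-m+\sqrt{m^2+8m})/8$, and then $m\alpha+m^2/4=\varphi(m)$. □

For $\Omega=0$, the bound (3) therefore exceeds the true threshold by less than one. For covers by polytopes with boundedly many vertices, each with its own copies of them, the threshold is linear in $m$.

### 2.3 Why Collapse Can Occur Earlier

Actual data do not need all of $\mathcal M_1$. It is enough to dominate one representation of each parameter.

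**Proposition 1.** *Let $\Omega=0$, and let the columns of $V$ be the vertices of a $d$-polytope $\mathcal P$ with $f_1$ edges. If (4) collapses, then $k\ge m+f_1/2$. If $\mathcal P$ has a triangulation with $f$ edges and no new vertices, then (4) collapses for all $k\ge m+f$.*

*Proof.* Take $A_i=I$, and let the $b_i$ be the vertices and the edge midpoints. Collapse gives a feasible solution with $\langle\Lambda_i,W_i\rangle=0$, hence $(V-b_ie^\top)\Lambda_i=0$. Each $b_i$ has a unique convex representation $\lambda_i$, so all columns of $\Lambda_i$ are multiples of $\lambda_i$. Thus $\Lambda_i=\lambda_i\lambda_i^\top$. It follows that $\Lambda^*_{rr}\ge1$ for all $r$ and $\Lambda^*_{rs}\ge\frac14$ on the edges of $\mathcal P$. This proves the first claim.

For the second, apply Theorem 1 to the graph of the triangulation. The right-hand side of (6) is at most $m+f$. Let $\lambda_i$ be the barycentric coordinates, in the triangulation, of a minimizer of the $i$-th term of (2). The decoupling matrix and the matrices $\lambda_i\lambda_i^\top$ remain feasible for $\Omega=0$, and their value is (2). □

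Coning from a vertex now shows that collapse occurs for $k\ge3m-3$ if $d=2$, for $k\ge5m-10$ if $d=3$, and for $k\ge2m+f_1$ if $\mathcal P$ is simplicial. In the last case Proposition 1 determines the threshold within a factor two in every dimension.

## 3 The Moment Hierarchy

### 3.1 Cells, Convex Relaxation

Let $\Pi_t$ be the space of real polynomials on $\mathbb R^d$ of degree at most $t$, and $N_t=\binom{t+d}{d}$ its dimension. For a finite set $\mathcal G\ni1$ of polynomials, put $t_g=t-\lceil\deg(g)/2\rceil$ and

$$P=\{x: g(x)\ge0\ \text{for all } g\in\mathcal G\},\qquad Q_t=\operatorname{cone}\{gp^2: g\in\mathcal G,\ p\in\Pi_{t_g}\}.$$

We call $P$, together with $\mathcal G$, a *cell* if

- **(A1)** there is a point at which all $g\in\mathcal G$ are positive, and
- **(A2)** $R^2-\|x\|^2\in Q_1$ for some $R\ge1$.

Condition (A2) is met by including a ball constraint, as in [17]. Under it, Putinar's theorem [14] states that every polynomial that is positive on $P$ lies in some $Q_c$.

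We consider levels with $2t\ge\max_g\deg g$. Let $\mathcal Y_t$ be the cone of linear functionals on $\Pi_{2t}$ that are nonnegative on $Q_t$, and let $\mathcal B_t=\{y\in\mathcal Y_t:y(1)=1\}$. Measures on $P$, such as the point evaluations $\delta_b$, define elements of $\mathcal Y_t$.

Now let $\mathcal P=P_1\cup\dots\cup P_q$ be a union of cells, and let $\mathcal Y$ be the product of their cones $\mathcal Y^s_t$. For $y=(y^s)_{s\in[q]}$ write $y(f)=\sum_sy^s(f)$. Level $t$ of the hierarchy is

$$\min\sum_{i\in[n]}y_i\big(\|A_ix-b_i\|^2\big)\quad\text{s.t.}\quad y_i,\ y^*-y_i\in\mathcal Y,\quad y_i(1)=1,\quad y^*(1)=k. \tag{7}$$

This is (R3)[$t$] of [17], written with one functional per cell and with general cells in place of simplices. Suppose the cells are simplices, described by their barycentric coordinates and the pairwise products of these. Then level one is (4) with one clique per simplex.

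Problem (7) *decouples* if some $y^*$ with $y^*(1)=k$ satisfies $y^*-y\in\mathcal Y$ for all $y\in\mathcal Y$ with $y(1)=1$. Choosing point evaluations for the $y_i$ shows that decoupling implies collapse. Both properties persist when $k$ grows. The infima of the values of $k$ for which they hold therefore satisfy

$$k_{\rm col}(t)\le k_{\rm dec}(t).$$

### 3.2 Reduction to a Single Cell

Fix a cell $P$ and put $G=\prod_{g\in\mathcal G}g$. By (A1), there are $\gamma>0$ and a cube in $P$ on which $G$ and all $g\in\mathcal G$ are at least $\gamma$. Let $\mu$ be the uniform probability measure on this cube. We write $P^\sigma$ for the closed $\sigma$-neighborhood of $P$, and $\|f\|_X=\sup_X|f|$.

**Lemma 1 (A Priori Bounds).** *There is a constant $C_0\ge1$ such that the following hold for all $t$ and all $y\in\mathcal Y_t$.*

*(a) $|y(x^\alpha)|\le R^{|\alpha|}y(1)$ for $|\alpha|\le2t$. In particular, $\mathcal B_t$ is compact.*

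*(b) $y(p^2)\le C_0^t\,y(1)\mu(p^2)$ and $\|p^2\|_{P^1}\le C_0^t\,\mu(p^2)$ for $p\in\Pi_t$.*

*(c) If $y(\|x-b\|^2)=0$, then $y=y(1)\delta_b$, and $y=0$ unless $b\in P$.*

*Proof.* By (A2), $y(x_j^2x^{2\beta})\le R^2y(x^{2\beta})$ for $|\beta|<t$. Induction and the Cauchy–Schwarz inequality give (a).

The products of Legendre polynomials form a $\mu$-orthonormal basis of $\Pi_t$. By the three-term recurrence, their coefficient vectors have $\ell^1$-norm at most $C_1^t$ for some constant $C_1$. Expand $p$ in this basis. Then (b) follows from (a), Cauchy–Schwarz and $N_t\le(d+1)^t$.

For (c), put $\xi=x-b$. Then $2R^2+2\|b\|^2-\|\xi\|^2=2(R^2-\|x\|^2)+\|x+b\|^2\in Q_1$. Starting from $y(\xi_j^2)=0$, the argument for (a) gives $y(\xi^\alpha)=0$ for $1\le|\alpha|\le2t$. So $y=y(1)\delta_b$, and $y(1)g(b)\ge0$ for all $g\in\mathcal G$. □

**Lemma 2 (Reduction).** *(a) Problem (7) decouples if and only if there is $y^*$ with $y^*(1)=k$ and $y^{*s}-\mathcal B^s_t\subseteq\mathcal Y^s_t$ for all $s\in[q]$.*

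*(b) Suppose the cells have disjoint interiors and (7) collapses. Then there is $y^*\in\mathcal Y$ with $y^*(1)=k$ and $y^{*s}(p^2)\ge p(b)^2$ for all $s\in[q]$, $p\in\Pi_t$ and $b\in\operatorname{int}P_s$.*

*Proof.* By Lemma 1(a), every $y\in\mathcal Y$ of mass one is a convex combination of such elements with a single nonzero component. This gives (a).

For (b), note that the points of $\operatorname{int}P_s$ lying in no other cell are dense in $\operatorname{int}P_s$. Take finitely many such points, from any of the cells, as data $b_i$ with $A_i=I$. The minimum in (7) is attained and equals zero. By Lemma 1(c), $y_i$ equals $\delta_{b_i}$ in the cell of $b_i$ and vanishes in the others. Hence the compact sets

$$\{y^*\in\mathcal Y: y^*(1)=k,\ y^{*s}-\delta_b\in\mathcal Y^s_t\},$$

indexed by these pairs $(s,b)$, have the finite intersection property. Any common element has the stated property, by continuity in $b$. □

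## 4 Analysis

By Lemma 2, it remains to find the least mass of a dominating functional on one cell. Lemma 4 bounds this mass from above and Lemma 6 from below. They are combined in Theorem 2. The cell $P$ is fixed in the lemmas, and constants never depend on $t$.

If $g$ had a polynomial square root, domination on the terms $gp^2$ would follow from domination on squares at no extra cost. The next lemma provides a substitute for this root on almost all of $\Pi_{t_g}$.

**Lemma 3 (Approximate Square Roots).** *Let $g\in\mathcal G$ and $\varepsilon\in(0,1)$. There is a polynomial $u$ with the following property. For all large $t$ there is a subspace $U_g\subseteq\Pi_{t_g}$ of codimension at most $\varepsilon^2N_t$ such that $uU_g\subseteq\Pi_t$ and*

$$y(gp^2)\le y(u^2p^2)\le(1+\varepsilon)\,y(gp^2)+2^{-t}y(1)\,\mu(gp^2) \tag{8}$$

*for all $p\in U_g$ and $y\in\mathcal Y_t$.*

*Proof.* Choose $\eta>0$ with $\eta\deg g<1$ and $(1-\eta\deg g)^d>1-\varepsilon^2$. Then choose $\delta\in(0,\gamma)$ with

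$$C_0(\delta/\gamma)^{2\eta}\le\tfrac12. \tag{9}$$

Approximating $\sqrt{g+\varepsilon\delta/2}$ uniformly, we find a polynomial $u$ with $g<u^2<g+\varepsilon\delta$ on $P$. By Putinar's theorem, there is $c\ge\max\{\deg u,\deg g\}$ such that $u^2-g$ and $g+\varepsilon\delta-u^2$ lie in $Q_c$. Put

$$a=\lceil\eta t\rceil,\qquad U_g=g^a\,\Pi_{t-c-a\deg g}\subseteq\Pi_{t-c}.$$

Since $\dim U_g/N_t\to(1-\eta\deg g)^d$, the codimension bound holds for large $t$. For $p=g^ah\in U_g$ we have $p^2Q_c\subseteq Q_t$, and so

$$y(gp^2)\le y(u^2p^2)\le y(gp^2)+\varepsilon\delta\,y(p^2). \tag{10}$$

The univariate polynomial $w^{2a+1}-\delta w^{2a}+\delta^{2a+1}$ is nonnegative for $w\ge0$. It therefore equals $\sigma_0(w)+w\sigma_1(w)$ with sums of squares $\sigma_0,\sigma_1$ of degree at most $2a$ (see [13]). Substitute $w=g$ and multiply by $h^2$. All terms have degree at most $2t-2c+\deg g\le2t$, so the result lies in $Q_t$. Thus

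$$\delta\,y(p^2)\le y(gp^2)+\delta^{2a+1}y(h^2).$$

By Lemma 1(b) and (9),

$$\delta^{2a+1}y(h^2)\le C_0^t(\delta/\gamma)^{2a+1}y(1)\mu(gp^2)\le2^{-t}y(1)\mu(gp^2).$$

Inserting both estimates into (10) gives (8). □

We now use the determinant maximization of Kiefer and Wolfowitz [8], with a large additional weight on the few directions that Lemma 3 leaves out.

**Lemma 4 (Upper Bound).** *Let $\varepsilon\in(0,1)$. For all large $t$ there is $y^*$ with $y^*-\mathcal B_t\subseteq\mathcal Y_t$ and*

$$y^*(1)=(1+3\varepsilon)(1+\varepsilon)(1+|\mathcal G|\varepsilon)N_t.$$

*Proof.* For $z$ in the compact convex set $\mathcal B_t+\varepsilon\mu$, the form $(p,p')\mapsto z(gpp')$ is an inner product on $\Pi_{t_g}$. Let $M(z;g,U)$ be its Gram matrix in a fixed basis of a subspace $U$. With $U_g$ from Lemma 3, let $z$ maximize

$$\Phi(z)=\log\det M(z;1,\Pi_t)+\frac1\varepsilon\sum_{g\in\mathcal G}\log\frac{\det M(z;g,\Pi_{t_g})}{\det M(z;g,U_g)}$$

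over this set. Orthogonality refers to this $z$ from now on.

The derivative of $\log\det M(\cdot\,;g,U)$ at $z$ in direction $y$ is $T(y;g,U)=\sum_jy(gp_j^2)$, where $(p_j)$ is an orthonormal basis of $U$. Let $U_g^\perp$ be the orthogonal complement of $U_g$ in $\Pi_{t_g}$. Then

$$\Phi'(z)y=T(y;1,\Pi_t)+\frac1\varepsilon\sum_{g\in\mathcal G}T(y;g,U_g^\perp).$$

Every term is nonnegative for $y\in\mathcal Y_t$. Since $T(z;g,U)=\dim U$, we have $\Phi'(z)z\le D:=(1+|\mathcal G|\varepsilon)N_t$. For $y\in\mathcal B_t$, first-order optimality gives

$$\Phi'(z)y\le\Phi'(z)(y+\varepsilon\mu)\le\Phi'(z)z\le D.$$

The largest eigenvalue of a positive semidefinite form is at most its trace. Hence

$$y(p^2)\le D\,z(p^2)\quad(p\in\Pi_t),\qquad y(gp^2)\le\varepsilon D\,z(gp^2)\quad(p\in U_g^\perp). \tag{11}$$

For $p\in U_g$, apply the left inequality of (8) to $y$ and the right one to $z$. As $z(1)\le2$ and $\varepsilon\mu(gp^2)\le z(gp^2)$, we get for large $t$

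$$y(gp^2)\le y(u^2p^2)\le D\,z(u^2p^2)\le(1+2\varepsilon)D\,z(gp^2). \tag{12}$$

Write any $p\in\Pi_{t_g}$ as $p_1+p_2$ with $p_1\in U_g$ and $p_2\in U_g^\perp$. The triangle inequality, (11), (12) and Cauchy–Schwarz yield

$$y(gp^2)\le D\Big(\sqrt{(1+2\varepsilon)z(gp_1^2)}+\sqrt{\varepsilon z(gp_2^2)}\Big)^2\le(1+3\varepsilon)D\,z(gp^2).$$

So $y^*=(1+3\varepsilon)Dz$ has the required properties. □

If $y^*$ were a measure on $P$, a matching lower bound would follow by integrating its reproducing kernel along the diagonal. A general element of $\mathcal Y_t$, however, can be negative on polynomials that are nonnegative on $P$. We first show that its norm grows subexponentially, even close to the top degree. The proof uses holomorphic extension with uniform bounds, a device familiar from arithmetic geometry [2].

**Lemma 5 (Subexponential Growth).** *For all $\sigma,\theta>0$ there are constants $c,C$ such that*

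$$|y(f)|\le C\exp(\theta t)\,\|f\|_{P^\sigma}\qquad\text{for all }t>c,\ y\in\mathcal B_t,\ f\in\Pi_{2(t-c)}.$$

*Proof.* A *form* is a homogeneous polynomial of positive degree on $\mathbb C^{d+1}$. Let $\hat P=\{1\}\times P$, and let $\hat P^\rho$ be its closed $\rho$-neighborhood in $\mathbb C^{d+1}$.

*Step 1: Homogenization.* Bernstein's growth inequality implies $|h(\zeta)|\le(1+2|\zeta|)^\ell\|h\|_{[-1,1]}$ for $\zeta\in\mathbb C$ and univariate $h$ of degree at most $\ell$. Apply it in each variable on the cubes $x+[-\sigma/\sqrt d,\sigma/\sqrt d]^d\subseteq P^\sigma$, $x\in P$. For $f\in\Pi_\ell$ and $F(w_0,w')=w_0^\ell f(w'/w_0)$, this gives $\|F\|_{\hat P^\rho}\le(1+O(\rho))^\ell\|f\|_{P^\sigma}$, uniformly in $f$ and $\ell$. Fix $\rho>0$ so small that

$$\|F\|_{\hat P^\rho}\le\exp(\theta\ell/2)\,\|f\|_{P^\sigma}. \tag{13}$$

*Step 2: A polynomial polyhedron.* Let $\mathcal F$ be the set of real forms $h$ with $\|h\|_{\hat P}<1$. It contains the scaled coordinates $w_j/(2R)$. Define

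$$H=\{w:|h(w)|\le1\text{ for all }h\in\mathcal F\},$$

$$Z=\{w:|F(w)|\le2\|F\|_{\hat P^\rho}\text{ for all complex forms }F\}.$$

Splitting coefficients into real and imaginary parts shows that $|F(w)|\le2\|F\|_{\hat P}$ for all $w\in H$ and all complex forms $F$.

We claim that $H\subseteq\operatorname{int}Z$. Let $w\in H\setminus\{0\}$. For all complex matrices $B$ near the identity we have $B\hat P\subseteq\hat P^\rho$, and so

$$|F(Bw)|\le2\|F\circ B\|_{\hat P}\le2\|F\|_{\hat P^\rho}.$$

The points $Bw$ fill a neighborhood of $w$. To treat the origin, let $\|v\|\le\rho$ and $\hat x\in\hat P$. Then $F(v)$ is the coefficient of $\zeta^{\deg F}$ in $F(\hat x+\zeta v)$, so Cauchy's estimate gives $v\in Z$. This proves the claim.

The compact set $\{w:\max_j|w_j|\le2R\}\setminus\operatorname{int}Z$ is thus covered by the open sets $\{|h|>1\}$, $h\in\mathcal F$. So there are $h_1,\dots,h_L\in\mathcal F$, including the scaled coordinates, with

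$$X:=\{w:|h_j(w)|<1\text{ for all }j\in[L]\}\subseteq Z.$$

*Step 3: Expansion in the $h_j$.* The map $h=(h_1,\dots,h_L)$ identifies $X$ with a closed complex submanifold of the open unit polydisc in $\mathbb C^L$, since the image is the part of a polynomial graph inside the polydisc. By Cartan's extension theorem [7, Ch. VII], every holomorphic function on such a submanifold extends to the polydisc. Restriction is therefore a continuous linear surjection of Fréchet spaces, and hence an open map.

Fix $r$ with $\max_j\|h_j\|_{\hat P}<r<1$. For a holomorphic function on the polydisc with Taylor coefficients $c_\beta$, the sum $\sum_\beta|c_\beta|r^{|\beta|}$ is a continuous seminorm. By openness, there is a constant $C'$ such that every form $F$ has a locally uniformly convergent expansion

$$F=\sum_\beta c_\beta h^\beta\ \text{ on }X,\qquad\sum_\beta|c_\beta|r^{|\beta|}\le C'\|F\|_X\le2C'\|F\|_{\hat P^\rho}. \tag{14}$$

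Each $h^\beta$ is homogeneous. Comparing Taylor coefficients at $0\in X$, we may discard all terms with $\deg h^\beta\ne\deg F$, which leaves a finite sum. If $F$ is real, we may also replace each $c_\beta$ by its real part.

*Step 4: Applying $y$.* Put $p_j=h_j(1,\cdot)$. By Putinar's theorem, there is $c_0\ge\max_j\deg h_j$ with $r^2-p_j^2\in Q_{c_0}$ for all $j$. Removing one factor at a time gives $y(p^{2\beta})\le r^{2|\beta|}$ whenever $\deg h^\beta\le t-c_0$.

Let $c=2c_0$ and $\ell=2(t-c)$. A product $h^\beta$ of degree $\ell$ splits into two products of degree at most $\ell/2+c_0=t-c_0$. Cauchy–Schwarz then gives $|y(p^\beta)|\le r^{|\beta|}$. Apply (14) to the homogenization of $f$ in degree $\ell$ and set $w_0=1$. Together with (13), this proves the lemma with $C=2C'$. □

**Lemma 6 (Lower Bound).** *Let $\varepsilon\in(0,1)$ and let $t$ be large. If $y^*\in\mathcal Y_t$ satisfies $y^*(p^2)\ge p(b)^2$ for all $p\in\Pi_t$ and $b\in\operatorname{int}P$, then $y^*(1)\ge(1-\varepsilon)N_t$.*

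*Proof.* Write $k=y^*(1)\ge1$. Choose $\eta>0$ so small that, with $a=\lceil\eta t\rceil$, the space

$$U=G^a\,\Pi_{t-a(1+\deg G)}\subseteq\Pi_{t-a}$$

has dimension $D\ge(1-\varepsilon/2)N_t$ for large $t$. The Kiefer–Wolfowitz theorem [8] provides a probability measure $\nu$ on $P$ that induces an inner product on $U$ whose reproducing kernel $\kappa$ satisfies

$$S(x):=\kappa(x,x)/D\le1\quad\text{on }P,\qquad S=1\quad\text{on }\operatorname{supp}\nu.$$

*Step 1: The design avoids the boundary.* The polynomial $S$ is $G^{2a}$ times a sum of squares. Since $\mu(S)\le1$, Lemma 1(b) gives $S(x)\le C_0^t(|G(x)|/\gamma)^{2a}$ on $P^1$. Choose $\delta\in(0,\gamma)$ satisfying (9) for the present $\eta$. As $G$ vanishes on $\partial P$, there is $\sigma\in(0,\frac12)$, independent of $t$, such that $|G|\le\delta$ at all points within distance $2\sigma$ of $\partial P$. At these points $S\le2^{-t}$. Consequently,

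$$0\le S\le1\ \text{ on }P^{2\sigma},\qquad\operatorname{dist}(\operatorname{supp}\nu,\partial P)\ge2\sigma. \tag{15}$$

Let $\|v\|\le\sigma$. We have $S(x+v)=\frac1D\int\kappa(x+v,z)^2\,d\nu(z)$. For $z\in\operatorname{supp}\nu$, apply the hypothesis to $p=\kappa(\cdot+v,z)$ at the point $b=z-v\in\operatorname{int}P$. Since $p(b)=D$, we obtain

$$y^*\big(S(\cdot+v)\big)\ge D. \tag{16}$$

*Step 2: Averaging over translations.* Put $\Delta=2R+2\ge\operatorname{diam}P^1$. Consider the Landau kernel

$$\psi(v)=c_t\big(1-\|v\|^2/\Delta^2\big)^{2\lfloor t/4\rfloor},$$

where $c_t>0$ is chosen so that $\int_{\|v\|\le\sigma}\psi=1$. It is a square of degree at most $t$, and it decreases with $\|v\|$ on $[0,\Delta]$. By the normalization, its value at radius $\sigma/2$ is bounded independently of $t$. Comparing the radii $\sigma/2$ and $\sigma$, we find $\theta>0$ with

$$\psi(v)=O(\exp(-2\theta t))\qquad\text{for }\sigma\le\|v\|\le\Delta. \tag{17}$$

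Define the polynomials

$$f_1(x)=\int_{P^{2\sigma}}\big(1-S(z)\big)\psi(z-x)\,dz,\qquad f_2(x)=\int_{\|v\|\le\sigma}\big(1-S(x+v)\big)\psi(v)\,dv.$$

By (15), $f_1$ is an integral of squares with nonnegative weights, so $y^*(f_1)\ge0$. By (16), $y^*(f_2)\le k-D$.

For $x\in P^\sigma$, the difference $f_1(x)-f_2(x)$ is the part of the first integral over $\|z-x\|>\sigma$. By (15) and (17), $\|f_1-f_2\|_{P^\sigma}=O(\exp(-2\theta t))$. Moreover, $\deg(f_1-f_2)\le\max\{t,2(t-a)\}$. So for large $t$, Lemma 5 applies to $f_1-f_2$ and $y^*/k$, and

$$D-k\le y^*(f_1-f_2)\le k\cdot O(\exp(-\theta t)).$$

The implied constant does not depend on $y^*$. Hence $k\ge(1-\varepsilon)N_t$ for large $t$. □

We can now state the main result.

**Theorem 2 (Decoupling Threshold of the Hierarchy).** *Fix cells $P_1,\dots,P_q\subseteq\mathbb R^d$. As $t\to\infty$,*

$$k_{\rm dec}(t)=(1+o(1))\,q\binom{t+d}{d}.$$

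*If the cells have disjoint interiors, the same holds for $k_{\rm col}(t)$. In that case, for every $\varepsilon>0$ and all large $t$:*

*(a) if $k\ge(1+\varepsilon)q\binom{t+d}{d}$, then (7) decouples, and its value is at most (2) for all data;*

*(b) if $k\le(1-\varepsilon)q\binom{t+d}{d}$, then the value of (7) exceeds (2) for some finite data set.*

*Proof.* Lemma 4, applied to each cell, and Lemma 2(a) give $k_{\rm dec}(t)\le(1+o(1))qN_t$. By Lemma 2(a), each component of a decoupling functional satisfies the hypothesis of Lemma 6. Summing over the cells gives $k_{\rm dec}(t)\ge(1-o(1))qN_t$. If the interiors are disjoint, Lemmas 2(b) and 6 give $k_{\rm col}(t)\ge(1-o(1))qN_t$. Together with $k_{\rm col}(t)\le k_{\rm dec}(t)$, this proves the remaining claims. □

For a fixed cover with disjoint interiors and $k\to\infty$, the first level that does not collapse is therefore $t=(1+o(1))(d!\,k/q)^{1/d}$.

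## 5 Examples

**Euclidean Clustering.** Let $A_i=I$ and $d=2$. Collapse means that the relaxation returns zero for all point sets in $\mathcal P$, although (1) is positive whenever there are more than $k$ distinct points. For a polygon with $100$ vertices and $\Omega=0$, condition (3) applies to integers $k\ge3714$. By Proposition 1, collapse occurs for $k\ge297$ and does not occur for $k<150$.

For $q$ triangles with separate copies of their vertices, Theorem 1 gives the exact decoupling threshold $\frac38(7+\sqrt{33})\,q\approx4.78\,q$. At level $t$ it is asymptotic to $qt^2/2$, and it stays so if the triangles are replaced by squares or discs.

**Hyperplane Clustering.** Here the normal vectors are taken from a piecewise linear approximation of a half-sphere. In the plane, $q$ segments with separate copies of their endpoints give the exact threshold $\frac12(3+\sqrt5)\,q$ for (4). In $\mathbb R^d$, consider the $2^{d-1}$ facets of the cross polytope in a coordinate half-space, each described in coordinates of its affine hull. Decoupling depends only on the cones $\mathcal Y_t^s$, so Theorem 2 applies in dimension $d-1$. It gives $k_{\rm dec}(t)=(1+o(1))(2t)^{d-1}/(d-1)!$.

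## 6 Conclusion

We determined when the symmetry-free relaxation of affine subspace clustering decouples: exactly for the original semidefinite program, and with the sharp leading constant along the moment hierarchy. Asymptotically, each cell contributes the order of its moment matrix to the threshold, and adding a fixed number of valid inequalities does not change this. Below the threshold, Theorem 2 guarantees a nontrivial bound on some data, but it does not assert exact recovery. The size of the error term, and the regime in which $d$ grows with $t$, remain open.
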